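# Sharp Thresholds for Uniform Sparse Reconstruction from Random Fourier Samples by Greedy Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rauhut showed that a single random sampling set does not let greedy methods recover all $M$-sparse trigonometric polynomials unless its size $N$ is at least of order $M^2$ for thresholding, and $M^{3/2}$ for $M$ steps of orthogonal matching pursuit (OMP). We determine the exact thresholds in his two sampling models when $M\to\infty$ and $D/M\to\infty$, where $D$ is the number of frequencies. They are $2\beta R^2M^2\log(D/M)$ for thresholding with fixed dynamic range $R$, and $\beta M^2\log(D/M)$ for OMP. Here $\beta=2$ for the Walsh system and $\beta=1$ otherwise. For OMP with $M+L$ steps the threshold is $\beta M^2\log(D/M)/(L+1)$. This last result assumes $\log(D/M)/\log\log D\to\infty$ and $L+1\le M/\log^{62}D$, the latter bound being divided by $4^d$ on $d$-dimensional grids of even side length $m\ge4$.

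**Key Words:** random sampling, trigonometric polynomials, orthogonal matching pursuit, thresholding, uniform recovery, sharp threshold.

**AMS Subject classification:** 94A20, 42A05.

## 1 Introduction

A trigonometric polynomial with $M$ non-zero coefficients among $D$ possible ones can be reconstructed from few random samples. For $\ell_1$-minimization, $M$ times a power of $\log D$ samples suffice, and the guarantee is *uniform*: one sampling set serves all $M$-sparse polynomials [2, 7].

The simplest greedy methods behave differently. Kunis and Rauhut [8] proved uniform recovery from $\mathcal O(M^2\log D)$ samples for $M$ steps of orthogonal matching pursuit (OMP), and for thresholding when the dynamic range is bounded. Rauhut [11] proved that uniform recovery fails below order $M^{3/2}$ for OMP and below order $M^2$ for thresholding. He expected that $3/2$ can be replaced by any exponent below $2$, and that an impossibility result survives when OMP makes more than $M$ steps. Zhang [15] later showed that $\mathcal O(M)$ additional steps restore uniform recovery from a nearly linear number of samples.

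In this note we locate the transition from failure to success up to a factor $1+o(1)$, as $M$ and $D/M$ tend to infinity. For random points on the torus, OMP with $M+L$ steps has its transition at

$$N=\frac{M^2\log(D/M)}{L+1}. \tag{1.1}$$

For $L=0$ no further assumption is needed. For $L>0$ we assume that $L+1\le M/\log^{62}D$ and that $D/M$ exceeds every power of $\log D$. This confirms the first expectation in asymptotic form and, in the stated range, gives the precise form of the second. For thresholding with fixed dynamic range $R$ the transition is at $2R^2M^2\log(D/M)$. We prove the corresponding results for random points on a grid as well.

## 2 Notation and Previous Results

Let $e_k(x)=e^{2\pi ik\cdot x}$. The sampling points $x_1,\dots,x_N$ are independent with law $\mu$, and the frequencies lie in a set $\Gamma$ of size $D$. We use the two models of [11].

1. $\mu$ is uniform on $[0,1]^d$, and $\Gamma\subset\mathbb Z^d$ is any finite set.
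2. $\mu$ is uniform on $\frac1m\mathbb Z_m^d$ with $m\ge2$, and $\Gamma=\mathbb Z_m^d$. Frequencies are added modulo $m$, and repeated points are kept.

Put $\beta=2$ in model (2) with $m=2$, and $\beta=1$ otherwise. Put $\tau=2^d$ in model (2) with even $m\ge4$, and $\tau=1$ otherwise. Then $\tau\le\sqrt D$, and if $\beta=1$ the map $j\mapsto2j$ is at most $\tau$-to-one. Logarithms are natural unless a base is shown.

Let $\Phi$ be the matrix with unit columns $\phi_k=N^{-1/2}(e_k(x_t))_{t=1}^N$, $k\in\Gamma$, and let $G=\Phi^*\Phi$. Subscripts denote subvectors and submatrices, and $\|\cdot\|$ is the Euclidean or operator norm. The polynomial $\sum c_ke_k$ gives the data $y=\Phi c$ and the correlations $\Phi^*y=Gc$. It is *$M$-sparse* if $c$ has at most $M$ non-zero entries. Its *dynamic range* is the largest ratio between the moduli of two such entries.

*Thresholding* selects the $M$ indices with the largest $|(Gc)_j|$ and solves the least squares problem on them. *OMP* starts from the residual $r=y$. In each step it selects an index maximizing $|\langle r,\phi_j\rangle|$, and replaces $r$ by the component of $y$ orthogonal to all selected columns. It stops if $r=0$, and it returns the least squares coefficients on the selected set. A selected index outside the support of $c$ is called *wrong*. Our results hold for every rule for resolving ties.

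The known bounds on uniform recovery in these models are the following.

**Theorem 2.1** (Kunis and Rauhut [8]). *If $N\ge CM^2\log(D/\epsilon)$, then with probability at least $1-\epsilon$ OMP recovers all $M$-sparse polynomials in $M$ steps. If $N\ge CR^2M^2\log(D/\epsilon)$, then with the same probability thresholding recovers all those of dynamic range at most $R$.*

**Theorem 2.2** (Rauhut [11]). *Let $\Gamma=\mathbb Z_m^d$, $M\le D/4$, $\sigma>2$ and $0<t<1$. If $N\le M^2/(4\sigma)-\frac72(M-1)$, thresholding fails on some $M$-sparse polynomial with probability at least $1-4/M-(\sigma-1)^{-2}$. If $N\le tM^{3/2}/5-\frac72(M-1)$, OMP with $M$ steps fails on some $M$-sparse polynomial with probability at least $1-4/M-t^2$.*

Later work on OMP uses the restricted isometry constants $\delta_s=\max_{|T|\le s}\|G_{TT}-\mathrm{Id}\|$. Following Davenport and Wakin [4], Mo [9] showed that $\delta_{M+1}<(M+1)^{-1/2}$ guarantees recovery in $M$ steps. This condition is optimal, but the examples proving it are specially built matrices and give no lower bound for random sampling. When $\delta_{CM}$ is a small constant, $30M$ steps suffice by [15], and about $2.8M$ steps by Wang and Shim [14]. For Gaussian matrices and a single fixed signal, Fletcher and Rangan [6] obtained sample bounds with explicit leading constants.

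We will use the following case of [2, Theorem 1.1].

**Theorem 2.3.** *There is an absolute constant $C_0$ with the following property. If $0<\delta\le1$ and $N\ge C_0\delta^{-2}s\log^2(2s/\delta)\log(eD)$, then $\delta_s\le\delta$ with probability at least $1-1/D$.*

Recall also that for disjoint $I,T$ with $|I|+|T|\le s$ and $\delta_s\le1/2$,

$$\|G_{IT}\|\le\delta_s,\qquad \|G_{TT}^{-1}-\mathrm{Id}\|\le2\delta_s. \tag{2.1}$$

## 3 Main Results

We consider sequences of instances with

$$M\to\infty,\qquad D/M\to\infty. \tag{3.1}$$

The model and the parameters $d,m,\Gamma,N,L$ may vary along the sequence, while $\epsilon\in(0,1/2]$ and $R\ge1$ are fixed. An event holds *with high probability* (w.h.p.) if its probability tends to $1$.

**Theorem 3.1.** *Assume (3.1) and let $N^*=2\beta R^2M^2\log(D/M)$.*

*(a) If $N\le(1-\epsilon)N^*$, then w.h.p. thresholding fails on some $M$-sparse polynomial of dynamic range at most $R$.*

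*(b) If $N\ge(1+\epsilon)N^*$, then w.h.p. it recovers all such polynomials.*

**Theorem 3.2.** *Assume (3.1) and let $N^*=\beta M^2\log(D/M)$.*

*(a) If $N\le(1-\epsilon)N^*$, then w.h.p. some $M$-sparse polynomial is not recovered by OMP within $M$ steps.*

*(b) If $N\ge(1+\epsilon)N^*$, then w.h.p. OMP recovers all $M$-sparse polynomials within $M$ steps.*

These theorems close the gap between Theorems 2.1 and 2.2. If $D/M$ does not tend to infinity, both methods still fail w.h.p. whenever $M\to\infty$, $M\le D/4$ and $N=o(M^2)$; see the remark at the end of Section 4.

The next result gives the exact effect of additional steps.

**Theorem 3.3.** *Assume (3.1), let $L\ge0$ be an integer, and suppose that*

$$\frac{\log(D/M)}{\log\log D}\to\infty,\qquad L+1\le\frac{M}{\tau^2\log^{62}D}. \tag{3.2}$$

*Let $N^*=\beta M^2\log(D/M)/(L+1)$.*

*(a) If $N\le(1-\epsilon)N^*$, then w.h.p. some $M$-sparse polynomial is not recovered by OMP within $M+L$ steps.*

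*(b) If $N\ge(1+\epsilon)N^*$, then w.h.p. OMP recovers all $M$-sparse polynomials within $M+L$ steps.*

Under (3.2), one additional step thus halves the required number of samples. In model (1) with $D\asymp M^A$ and $A>1$, the theorem covers $L\asymp M^a$ for every $0\le a<1$. We have not optimized the exponent $62$.

## 4 Proofs

Inequalities are meant for all sufficiently late members of the sequence, and $\eta\in(0,1)$ denotes a fixed number. Write $q=\log D$. Theorem 2.3 shows that w.h.p.

$$\delta_{2K}\le K^{-1/3}\qquad\text{if }K\to\infty\text{ and }N\ge K^{1.7}q, \tag{4.1}$$

$$\delta_s\le q^2\sqrt{s/N}\qquad\text{if }s\le D\text{ and }q^4s\le N\le D^3. \tag{4.2}$$

Since $q=\log(D/M)+\log M$, (4.1) applies with $K=M$ whenever $N\ge M^2\log(D/M)$.

Let $\Sigma_n$ be the set of $n$-sparse polynomials of norm $1$ in $L^2(\mu)$. For a bounded function $f$ put

$$\hat f(j)=\int f\bar e_j\,d\mu,\qquad Z_j(f)=\frac1N\sum_{t=1}^N(f\bar e_j)(x_t)-\hat f(j),\qquad v_j(f)=\int(\operatorname{Re}f\bar e_j)^2d\mu .$$

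For $h=\sum a_ke_k\in\Sigma_n$ we have $Z_j(h)=((G-\mathrm{Id})a)_j$. As $\sum|a_k|\le\sqrt n$, we also have $|h|\le\sqrt n$ and

$$\sum_k|\widehat{h^2}(k)|\le n,\qquad\sum_k|\widehat{|h|^2}(k)|\le n,\qquad v_j(h)=\tfrac12+\tfrac12\operatorname{Re}\widehat{h^2}(2j)\le1. \tag{4.3}$$

The first three lemmas show that the $K$ largest values of $|Z_j(h)|$ are about $(\beta\log(D/K)/N)^{1/2}$. The lower bound uses the standard device of a truncated second moment of likelihood ratios.

**Lemma 4.1.** *Let $h\in\Sigma_n$ be non-random, with real coefficients supported on $F$, where $|F|=n\le K$. Suppose that $D/K\to\infty$, $N/n\to\infty$, $u\sqrt n\to0$ and $Nu^2\le(1-\eta)\beta\log(D/K)$. Then w.h.p. at least $K$ indices $j\in\Gamma\setminus F$ satisfy $|Z_j(h)|\ge u$.*

*Proof.* If necessary, increase $u$ until $Nu^2\ge\min\{\sqrt{N/n},(1-\eta)\beta\log(D/K)\}$. The hypotheses persist, and now $Nu^2\to\infty$.

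For $j\notin F$ let $g_j=\sqrt{2/\beta}\operatorname{Re}(\omega_jh\bar e_j)$. Here $\omega_j=1$ if $\beta=2$. If $\beta=1$, we choose $|\omega_j|=1$ with $\operatorname{Re}(\omega_j^2\widehat{h^2}(2j))=0$. Then $\int g_j\,d\mu=0$, $\int g_j^2d\mu=1$ and $|g_j|\le\sqrt{2n}$. The numbers $\rho_{jk}=\int g_jg_k\,d\mu$ satisfy

$$|\rho_{jk}|\le|\widehat{h^2}(j+k)|+|\widehat{|h|^2}(j-k)|,$$

so $\sum_k|\rho_{jk}|\le2n$.

Fix $\gamma>0$ with $(1+\gamma)^3(1-\eta)\le1-\eta/2$. Put $a=(1+\gamma)\sqrt{2/\beta}\,u$ and $b=Na^2/2$. Then $b\to\infty$ and $e^{(1+\gamma)b}\le(D/K)^{1-\eta/2}$. Define $\mathcal L_j=\prod_t(1+ag_j(x_t))$ and

$$A_j=\Big\{\frac1N\sum_tg_j(x_t)\ge\frac a{1+\gamma},\quad\log\mathcal L_j\le(1+\gamma)b\Big\}.$$

On $A_j$ we have $|Z_j(h)|\ge u$.

Under the probability measure $\mathcal L_j\,d\mathbb P$, the points are independent with density $1+ag_j$, where $a\sup|g_j|\to0$. So $N^{-1}\sum_tg_j(x_t)$ has mean $a$ and variance at most $2/N$, while $\log\mathcal L_j$ has mean $(1+o(1))b$ and variance $\mathcal O(b)$. Chebyshev's inequality gives $\mathbb E[\mathcal L_j1_{A_j}]=1-\mathcal O(1/b)$ uniformly in $j$. Hence $V=\sum_{j\notin F}\mathcal L_j1_{A_j}$ has mean $(1-o(1))D$.

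In $\mathbb EV^2$, a pair with $|\rho_{jk}|\le b^{-2}$ contributes at most

$$\mathbb E[\mathcal L_j\mathcal L_k]=(1+a^2\rho_{jk})^N\le e^{2/b}.$$

There are at most $2nb^2D$ other pairs, and each contributes at most $e^{(1+\gamma)b}$. Their total is at most $2D^2(D/K)^{-\eta/2}\log^2(D/K)=o(D^2)$. Thus $\mathbb EV^2\le(1+o(1))D^2$, and $V\ge D/2$ w.h.p. In that case at least $\frac D2(D/K)^{-1+\eta/2}\ge K$ of the events $A_j$ occur. ∎

The matching upper bounds must hold for all $h$ at once. Their proofs are given in Section 5.

**Lemma 4.2.** *Assume (3.1), $u\asymp1/M$ and $Nu^2\ge(1+\eta)\beta\log(D/M)$. Then w.h.p. $\sum_{j\in T}|Z_j(h)|\le Mu$ for all $h\in\Sigma_2$ and all $T\subset\Gamma$ with $|T|\le M$.*

**Lemma 4.3.** *Assume that $K\ge\tau nq^{30}$, $\log(D/K)/\log q\to\infty$, $N\le D^3$, $u\asymp\sqrt n/K$ and $Nu^2\ge(1+\eta)\beta\log(D/K)$. Then w.h.p.*

$$\Big(\sum_{j\in I}|Z_j(h)|^2\Big)^{1/2}\le u\big(\sqrt{|I|}+q^{-5}\sqrt K\big)\qquad\text{for all }h\in\Sigma_n,\ I\subset\Gamma.$$

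Our counterexamples align the coefficients with the correlations of columns outside the support. This idea underlies [11], where it is credited to Vershynin. The vector $G_{TT}^{-1}s$ below comes from Tropp's analysis of exact recovery [13].

**Lemma 4.4.** *Let $K\le M\le D/4$ and $\delta=\delta_{2K}\le1/4$. Let $T,F$ be disjoint with $|F|\le|T|=K$, let $s\in\mathbb C^T$ have entries of modulus $1$, and let $\xi>0$. There is a vector $c$ whose support $T^+$ has exactly $M$ elements, contains $T$ and misses $F$, such that $w=Gc$ satisfies*

$$\max_{j\in T^+}|w_j|\le1+\xi,\qquad\|w_I-G_{IT}s\|\le2\delta\sqrt K\,\|G_{IT}\|+\xi\quad\text{for }I\subset\Gamma\setminus T.$$

*Proof.* First let $c=G_{TT}^{-1}s$ on $T$ and $c=0$ elsewhere. Then $w_T=s$, and (2.1) gives the second estimate with $\xi=0$. For any set $I$ of $K$ indices outside $T$ we have $\|w_I\|\le\delta\|c\|<\sqrt K$. So fewer than $K$ indices outside $T$ have $|w_j|\ge1$. We can therefore form $T^+$ by adding to $T$ another $M-K$ indices, outside $F$ and with $|w_j|<1$. Finally, perturb $c$ slightly on $T^+$ so that none of these entries vanishes. ∎

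The next lemma is deterministic and limits the number of wrong indices. Its first step is a perturbation bound for the Cholesky factor, of the kind studied in [5].

**Lemma 4.5.** *Let $n,P\ge1$ be integers, $k=\lceil(M+n)/P\rceil$ and $\chi=\lceil\log_2(M+n)\rceil$. Suppose that $\delta=\delta_{M+n}\le1/2$, and let*

$$\theta=\max\{\|(G-\mathrm{Id})_{IF}\|:|I|\le k,\ |F|\le n\}.$$

*If OMP selects $n$ wrong indices for some $M$-sparse $c$, then*

$$\sqrt{\frac n{M+n}}\le\theta\sqrt{\frac P{1-\delta}}+5\chi\delta_k+25\chi^2\delta^2. \tag{4.4}$$

*Proof.* List the selected indices in order, up to the $n$-th wrong one, and append the rest of the support. Identify this list $W$ with $\{1,\dots,p\}$, where $p\le M+n$. Let $F$ be the set of wrong positions. Write $\Phi_W=QU$, where $Q$ has orthonormal columns and $U$ is upper triangular with positive diagonal. Put $V=U^{-1}$, $E=G_{WW}-\mathrm{Id}$ and $z=Uc_W$. Note that $\|V\|^2\le(1-\delta)^{-1}\le2$.

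*Step 1: expansion of $V$.* Let $A^+$ denote the strictly upper triangular part of a $p\times p$ matrix $A$. Repeated bisection writes $A^+$ as a sum of at most $\chi$ matrices, each consisting of blocks of $A$ in disjoint rows and columns. So $\|A^+\|\le\chi\|A\|$.

Since $(\mathrm{Id}+E)V=U^*$ is lower triangular, $V^+=-(EV)^+$. The number $U_{tt}$ is the distance of $\phi_t$ from the span of the earlier columns. By (2.1), $1-2\delta^2\le U_{tt}^2\le1$, and hence $|V_{tt}-1|\le2\delta^2$. It follows that $\|V-\mathrm{Id}\|\le3\chi\delta$. The identity $V^++E^+=-(E(V-\mathrm{Id}))^+$ now gives

$$\|V-\mathrm{Id}+E^+\|\le5\chi^2\delta^2.$$

Cut $W$ into at most $P$ intervals $I_i$ of length at most $k$. Let $E'$ be $E^+$ with the blocks $I_i\times I_i$ set to zero. The removed part has norm at most $\chi\delta_k$. Thus

$$V=\mathrm{Id}-E'+B,\qquad B\text{ upper triangular},\qquad\|B\|\le\chi\delta_k+5\chi^2\delta^2. \tag{4.5}$$

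*Step 2: the greedy rule.* Let $t\in F$. Before step $t$, the correlations of the residual on $W$ form the vector $U^*(z1_{[t,p]})$. Its $t$-th entry $U_{tt}z_t$ is non-zero and of maximal modulus. Its restriction to $J=[t,t']$ equals $(U_{JJ})^*z_J$, and $(U_{JJ})^{-1}=V_{JJ}$. Therefore

$$\|z_{[t,t']}\|^2\le\frac{t'-t+1}{1-\delta}|z_t|^2\qquad(t\le t'\le p). \tag{4.6}$$

Also $(Vz)_t=c_t=0$, so (4.5) yields

$$n=\sum_{t\in F}\frac{(E'z)_t}{z_t}-\sum_{t\in F}\frac{(Bz)_t}{z_t}. \tag{4.7}$$

*Step 3: the two sums.* By Cauchy–Schwarz and (4.6), the first sum has modulus at most

$$\theta\sum_i\|z_{I_i}\|\Big(\sum_{t\in F,\ t<\min I_i}|z_t|^{-2}\Big)^{1/2}\le\theta\Big(P\sum_{t\in F}\frac{\|z_{[t,p]}\|^2}{|z_t|^2}\Big)^{1/2}\le\theta\sqrt{\frac{Pnp}{1-\delta}}.$$

For the second sum, consider the intervals $C_i=\{t:2^{-i-1}<\|z_{[t,p]}\|\le2^{-i}\}$, $i\in\mathbb Z$. If $t\in F\cap C_i$ and $t'=\max(C_i\cup C_{i+1})$, then $\|z_{[t,t']}\|^2\ge\frac3{16}4^{-i}$. So (4.6) gives

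$$|z_t|^{-2}\le11\cdot4^i(|C_i|+|C_{i+1}|).$$

As $B$ is upper triangular, $\sum_{t\in C_i}|(Bz)_t|^2\le4^{-i}\|B\|^2$. Hence $\sum_{t\in F}|(Bz)_t/z_t|^2\le22p\|B\|^2$, and the second sum has modulus at most $5\|B\|\sqrt{np}$. Dividing (4.7) by $\sqrt{np}$ proves (4.4). ∎

We now turn to the theorems. Parts (a) of Theorems 3.1 and 3.2 are proved under a weaker hypothesis, of which $K=M$ is the stated case:

**(H)** $K\le M\le D/4$, $K\to\infty$, $D/K\to\infty$, and the bound on $N$ holds with $K$ in place of $M$.

**Proof of Theorem 3.1.** (a) If $2N<M$, no continuous map from an $M$-dimensional torus to $\mathbb C^N$ is injective, by invariance of domain. Then two $M$-sparse polynomials of dynamic range $1$ have the same samples. So we may assume $N\ge M/2$.

Let $\gamma=\epsilon/4$ and fix $k\ne\ell$ in $\Gamma$. Apply Lemma 4.1 to $h=(e_\ell-e_k)/\sqrt2$, with $K-1$ in place of $K$ and $u=(1+\gamma)/(\sqrt2R(K-1))$. After adding arbitrary indices, we obtain w.h.p. a set $T\subset\Gamma\setminus\{k,\ell\}$ of size $M-1$ with

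$$R\sum_{j\in T}|G_{\ell j}-G_{kj}|\ge1+\gamma.$$

Consider the connected set of vectors $z$ supported on $T$ with $1\le|z_j|\le R$ there. Put $A=(Gz)_k$ and $B=(Gz)_\ell$. For one such vector, $|A|+|B|\ge|B-A|\ge1+\gamma$. For another, $|A|\le1$: take $|z_j|=1$ and let each term $G_{kj}z_j$ point against the sum of the preceding ones.

If the first vector has $\min\{|A|,|B|\}>1$, then by connectedness some vector has $\min\{|A|,|B|\}=1$. In either case, after exchanging $k$ and $\ell$ if necessary, we find $z$ with $|A|\le1$ and $|A|+|B|\ge1+\gamma$.

Extend $z$ to $c$ by an entry $c_k$ of modulus $1$ with $|c_k+A|=1-|A|$. Since $\mathbb E|G_{\ell k}|^2=1/N$, w.h.p. $|G_{\ell k}|<\gamma$. Then

$$|(Gc)_\ell|\ge|B|-|G_{\ell k}|>1-|A|=|(Gc)_k|,$$

so thresholding does not select the support $T\cup\{k\}$.

(b) Apply Lemma 4.2 with $u=(1+\epsilon)^{-1/4}/(\sqrt2RM)$, and (4.1) with $K=M$. Let $c$ have support $T$, scaled so that $1\le|c_j|\le R$ there. For $k\in T$ and $\ell\notin T$ put $A=\sum_{j\ne k}G_{kj}c_j$ and $B=\sum_{j\ne k}G_{\ell j}c_j$. Choose $|\omega|=1$ with $|A|+|B|=|A+\omega B|$. With $h=(e_k+\bar\omega e_\ell)/\sqrt2$,

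$$|A|+|B|\le\sqrt2R\sum_{j\in T\setminus\{k\}}|Z_j(h)|\le(1+\epsilon)^{-1/4}.$$

Hence $|(Gc)_k|-|(Gc)_\ell|\ge1-\delta_2-(1+\epsilon)^{-1/4}>0$. The selected set thus contains $T$, and least squares returns $c$ because $\delta_M<1$. ∎

**Proof of Theorem 3.2.** (a) OMP selects linearly independent columns, so its output has at most $N$ non-zero entries. We may therefore assume $N\ge M$. In order to use (4.1), put

$$K'=\min\{K,\lceil N^{4/7}\rceil\},\qquad D'=\min\{D,\lceil M^2e^{2N/K^2}\rceil\}.$$

Then $K'\to\infty$, $D'/K'\to\infty$ and $D'\ge4M$. From $\log D'\le3\log N+2N/K^2$ we get $N\ge(K')^{1.7}\log D'$. Moreover,

$$N\le(1-\epsilon)\beta(K')^2\log(D'/K').$$

Indeed, if $K'<K$ then $(K')^2\ge N^{8/7}$. If $K'=K$, then either $D'=D$ or $\log(D'/K)\ge2N/K^2$.

We work in a fixed subset of $\Gamma$ of size $D'$, to which Theorem 2.3 and Lemmas 4.1 and 4.4 apply unchanged. There $\delta=\delta_{2K'}\le(K')^{-1/3}$ w.h.p. Lemma 4.1 with $h=e_\ell$ and $u=(1+\epsilon/4)/K'$ gives a set $T\not\ni\ell$ of size $K'$ and a unimodular $s$ with $G_{\ell T}s\ge1+\epsilon/4$.

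Take $c$ from Lemma 4.4, with $F=\{\ell\}$ and $\xi\to0$. Since $\delta^2\sqrt{K'}\to0$, we have $|w_\ell|>\max_{j\in T^+}|w_j|$. The first index selected from $\Gamma$ is therefore wrong, and $M$ steps do not suffice.

(b) By Lemma 4.2 and (4.1), w.h.p. $\delta=\delta_{2M}\le M^{-1/3}$, and $\sum_{j\in T}|G_{\ell j}|\le(1+\epsilon)^{-1/4}$ whenever $|T|\le M$ and $\ell\notin T$. If $z\ne0$ is supported on $T$ and $w=Gz$, then by (2.1)

$$|w_\ell|=|G_{\ell T}G_{TT}^{-1}w_T|\le\big((1+\epsilon)^{-1/4}+2\delta^2\sqrt M\big)\max_{j\in T}|w_j|<\max_{j\in T}|w_j|.$$

This is the exact recovery condition of [13]. By induction, every non-zero residual has the form $\Phi z$ with $z$ supported on the support of $c$, and no wrong index is selected. ∎

**Proof of Theorem 3.3.** Put $n=L+1$.

(a) Again we may assume $N\ge M$. Let $K\le M$ be the least positive integer with $nN\le(1-\epsilon)\beta K^2\log(D/K)$. Then $2K^2q\ge nM$, so (3.2) gives $K/(\tau nq^{30})\to\infty$. Put $\rho=(1-\epsilon)^{-1/2}>1$. By minimality of $K$,

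$$u_0:=\sqrt{\beta\log(D/K)/N}=(\rho+o(1))\sqrt n/K.$$

In particular, $\delta=\delta_{2K}=o(1)$ w.h.p., by (4.2).

Fix $F\subset\Gamma$ of size $n'=\lfloor\rho n\rfloor$ and let $a=1_F/\sqrt{n'}$. Apply Lemma 4.1 to $\sum a_ke_k$, and Lemma 4.3 with $n'$ in place of $n$. They hold for every fixed $\eta$, and hence when $\eta$ tends to $0$ slowly enough. W.h.p. we obtain $T\subset\Gamma\setminus F$ of size $K$ with

$$\min_{j\in T}|(Ga)_j|\ge(1-o(1))u_0,\qquad\|G_{IT}\|\le(1+o(1))u_0\sqrt K$$

for all $I\subset\Gamma\setminus T$ with $|I|\le n'$.

Let $s_j$ be the phase of $(Ga)_j$, and take $c$ from Lemma 4.4 with $\xi\to0$. Then $|w_j|\le1+o(1)$ on $T^+$, and for all $I$ as above

$$\|w_I\|\le(\rho+o(1))\sqrt n,\qquad\operatorname{Re}\langle w,a\rangle\ge(\rho-o(1))\sqrt n. \tag{4.8}$$

Taking $I=F$ and expanding the square gives $\|w_F-\rho\sqrt n\,a_F\|^2=o(n)$. So $w_F$ lies within $o(\sqrt n)$ of a constant vector with entries at least $\sqrt\rho$.

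Let $t_0=\lceil2\rho^2n/(\rho-1)\rceil$, so that $t_0\le K$. Suppose that OMP selects fewer than $n$ wrong indices in its first $t_0$ steps. Let $S$ be the selected set after $t\le t_0$ steps. By (4.8),

$$\|w_S\|^2\le(1+o(1))(t+\rho^2n)=\mathcal O(n). \tag{4.9}$$

The correlations of the current residual are $w-G_{\Gamma S}G_{SS}^{-1}w_S$. On $F\setminus S$ they differ from $w$ by at most $2\delta\|w_S\|=o(\sqrt n)$ in norm. Since $F$ misses $T^+$, we have $|F\setminus S|\ge n'-n+1>(\rho-1)n$. Some correlation therefore has modulus at least $\sqrt\rho-o(1)$.

So OMP does not stop, and its next step lowers the squared norm of the residual by at least $\rho-o(1)$, uniformly in $t$. The total decrease after $t_0$ steps is $\langle G_{SS}^{-1}w_S,w_S\rangle$. By (4.9),

$$(\rho-o(1))t_0\le(1+o(1))(t_0+\rho^2n)\le(1+o(1))\frac{1+\rho}2\,t_0,$$

which is impossible. Hence $L+1$ of the first $t_0$ selections are wrong, and $M+L$ steps cannot select all of $T^+$.

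(b) If $N>D^3$, Theorem 3.2(b) applies. Otherwise use Lemma 4.3 with $K=M$ and $u=(1+\epsilon)^{-1/4}\sqrt n/M$, and take $P=\lceil q^8\rceil$ in Lemma 4.5. Since $kP=(1+o(1))M$, w.h.p.

$$\theta\sqrt P\le u\big(\sqrt{kP}+q^{-5}\sqrt{MP}\big)=\big((1+\epsilon)^{-1/4}+o(1)\big)\sqrt{n/M}.$$

As $1/N\le n/M^2$ and $\chi=\mathcal O(q)$, (4.2) and (3.2) give

$$\chi\delta_k=\mathcal O\big(q^{-1}\sqrt{n/M}\big),\qquad\chi^2\delta^2=\mathcal O(q^6n/M)=o\big(\sqrt{n/M}\big).$$

Thus (4.4) is violated, and OMP never selects more than $L$ wrong indices. Its residual therefore vanishes within $M+L$ steps. The output equals $c$ because $\delta_{M+L}<1$. ∎

**Remark.** If $M\to\infty$, $M\le D/4$ and $N=o(M^2)$, then (H) holds with $K=\lceil\sqrt{\max\{N,M\}}\rceil$. So w.h.p. uniform recovery fails both for thresholding and for OMP with $M$ steps. This includes every sequence along which the probability bounds of Theorem 2.2 tend to $1$. Unlike that theorem, ours give no explicit probability for a given $M$.

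## 5 Proof of Lemmas 4.2 and 4.3

The usual symmetrization and chaining estimates lose constant factors. We avoid this loss by exposing the sample on disjoint sets, one after another, and following a smoothed average of the $k$ largest coordinates.

We use Talagrand's inequality [12, Theorem 4.1.1] in the following form. If $\psi$ is convex and $a$-Lipschitz on $[0,1]^p$ and $\sigma$ is uniform on $\{0,1\}^p$, then for $r>0$

$$\mathbb P(\psi(\sigma)\le t)\,\mathbb P(\psi(\sigma)\ge t+r)\le e^{-r^2/(4a^2)}. \tag{5.1}$$

**Lemma 5.1.** *Let $\mathcal H$ be a finite non-random family of tuples $(f_1,\dots,f_S)$ of measurable functions with $|f_s|\le\kappa_s$ and $f_sf_{s'}=0$ for $s\ne s'$. Suppose that at most $e^{H_s}$ initial segments $(f_1,\dots,f_s)$ occur. To each $f_1$ attach a set $J(f_1)\subset\Gamma$ of size at most $D_0$.*

*Let $k\ge1$ be an integer, let $u,v>0$, and put $b=Nu^2/(2v)$. Assume that $N\ge C_0k\log^2(2k)\log(eD)$, $8S\le\min\{N,D\}$, $b\to\infty$, and*

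$$b\ge(1+\eta)\log(1+D_0/k),\qquad u\max_s\kappa_s=o(v),\qquad\sum_s\kappa_s\sqrt{H_s+\log N}=o(\sqrt{kvb}). \tag{5.2}$$

*Then the following holds with probability at least $1-3N^{-1/2}-D^{-1}$. For every tuple, with sum $f$, and every $I\subset\{j\in J(f_1):v_j(f)\le v\}$ with $|I|\le k$,*

$$\sum_{j\in I}\operatorname{Re}Z_j(f)<ku.$$

*Proof. Step 1: the functional.* Enlarge $J=J(f_1)$ by $k$ dummy indices. For a real vector $z$ on the enlarged set define

$$\Psi(z)=\max_\pi\sum_j\pi_j(z_j-\log\pi_j),$$

where $\pi$ ranges over probability vectors with all $\pi_j\le1/k$. The maximizer $\pi^0$ has positive entries, since $-t\log t$ has infinite slope at $0$. The first order condition gives $\sum\pi_j(z_j-\log\pi^0_j)\le\Psi(z)$ for every admissible $\pi$; this is Csiszár's projection inequality [3]. With Jensen's inequality we obtain

$$\Psi(z+y)\le\Psi(z)+\max_\pi\sum_j\pi_j\log\frac{\pi_j^0e^{y_j}}{\pi_j}\le\Psi(z)+\log\sum_j\pi^0_je^{y_j}. \tag{5.3}$$

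*Step 2: Poisson sampling.* Replace the sample by a Poisson process $\Xi$ of intensity $N\mu$. Call a finite multiset $\xi$ *regular* if $\sum_{x\in\xi}|p(x)|^2\le4N$ for all $p\in\Sigma_k$. Subsets of regular multisets are regular. Theorem 2.3 for $2N$ points gives

$$\mathbb P(\Xi\text{ is not regular})\le\mathbb P(|\Xi|>2N)+\frac1D\le\frac1N+\frac1D\le\frac1{4S}.$$

Let $\lambda=u/v$. For $j\in J$ put

$$Y_j(f)=\lambda\sum_{x\in\Xi}\operatorname{Re}(f\bar e_j)(x)-N\int\big(e^{\lambda\operatorname{Re}f\bar e_j}-1\big)d\mu,$$

and put $Y_j=0$ for the dummy indices. Then $\mathbb Ee^{Y_j(f)}=1$, and $Y$ is additive over disjointly supported functions.

*Step 3: one increment.* Fix $(f_1,\dots,f_s)$, let $A=\{f_s\ne0\}$, and condition on $\Xi$ outside $A$. This fixes $z=Y(f_1+\dots+f_{s-1})$. The increment

$$\psi=\Psi(z+Y(f_s))-\Psi(z)$$

is a function of $\xi=\Xi\cap A$. By (5.3), $\mathbb Ee^\psi\le1$, so $\mathbb P(\psi\le1/S)\ge1-e^{-1/S}\ge1/(2S)$. Define

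$$E_0=\{\xi\text{ regular},\ \psi\le1/S\},\qquad E_1=\{\xi\text{ regular},\ \psi\ge1/S+r\}.$$

Then $\mathbb P(E_0)\ge1/(4S)$.

In the spirit of Panchenko [10], we compare two independent copies $\xi,\xi'$. They arise by splitting a Poisson process $\zeta$ of intensity $2N\mu|_A$ with fair coins $\sigma\in\{0,1\}^\zeta$. Given $\zeta$, the increment $\psi(\xi)$ is a maximum of affine functions of $\sigma$. Their gradients are $(\lambda\operatorname{Re}(f_s\bar p)(x))_{x\in\zeta}$, where $p=\sum_{j\in J}\pi_je_j$.

Each admissible $\pi$ is a mixture of uniform distributions on $k$-element sets. So each such $p$ is a convex combination of $k$-sparse polynomials of norm at most $k^{-1/2}$. If $\zeta$ is a union of two regular multisets, $\psi$ is therefore Lipschitz with constant $a=\lambda\kappa_s\sqrt{8N/k}$.

For such $\zeta$, one of the two probabilities in (5.1) with $t=1/S$ is at most $e^{-r^2/(8a^2)}$. For any other $\zeta$, the event $\{\xi\in E_1,\ \xi'\in E_0\}$ is impossible. Hence

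$$\mathbb P(E_1)\le4S\,\mathbb P(\xi\in E_1,\ \xi'\in E_0)\le4Se^{-r^2/(8a^2)}.$$

*Step 4: conclusion.* Take $r=r_s=8\lambda\kappa_s\sqrt{N(H_s+3\log N)/k}$ and sum over all initial segments. The probability that $\Xi$ is regular and some increment exceeds $1/S+r_s$ is at most $4S^2N^{-3}\le1/N$.

Conditioning on $|\Xi|=N$, an event of probability at least $1/(3\sqrt N)$, returns us to the original sample. That sample is regular with probability at least $1-1/D$. So with the asserted probability, every tuple satisfies

$$\Psi(Y(f))\le\log(D_0+k)+1+\sum_sr_s.$$

Since $\lambda\sqrt N=\sqrt{2b/v}$, (5.2) gives $\sum r_s=o(b)$. Choosing $\pi$ uniform on $I$ and $k-|I|$ dummy indices, we find

$$\frac1k\sum_{j\in I}Y_j(f)\le\frac b{1+\eta}+o(b).$$

On the other hand, $\lambda\sup|f|\to0$. Taylor's formula thus gives $Y_j(f)\ge(2b/u)\operatorname{Re}Z_j(f)-(1+o(1))b$ whenever $v_j(f)\le v$. Together,

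$$\frac{2}{ku}\sum_{j\in I}\operatorname{Re}Z_j(f)\le1+\frac1{1+\eta}+o(1)<2.\qquad∎$$

**Proof of Lemma 4.2.** Put $\Lambda=\log(D/M)$ and $u'=(1+\eta)^{-1/4}u$. Fix a large integer $Q$ and let $k=\lfloor M/Q^2\rfloor$. For each pair of frequencies choose a $1/Q$-net, of bounded size, of the unit sphere in their span. Make each net invariant under multiplication by $Q$-th roots of unity, and let $\mathcal H$ be their union.

We apply Lemma 5.1 at level $u'$, with $S=1$, $\kappa_1=\sqrt2$ and $H_1=\mathcal O(q)$.

- First take $J=\Gamma$ and $v=\beta/2$. Then $b\ge\sqrt{1+\eta}\,\Lambda$, while $\log(1+D/k)=\Lambda+\mathcal O(1)$.
- If $\beta=1$, also take $J(h)=\{j:\widehat{h^2}(2j)\ne0\}$ and $v=1$. Here $D_0=3\tau\le3\sqrt D$. Then $b\ge\sqrt{1+\eta}\,\Lambda/2$, while $\log(1+D_0/k)\le\Lambda/2+\mathcal O(1)$.

The other hypotheses hold because $N\asymp M^2b$ and $q+\log N=\mathcal O(b+\log M)$. By (4.3), an index not covered by the second application is covered by the first.

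Let $h\in\mathcal H$ and $|T|\le M$. For each $j\in T$ there is a $Q$-th root of unity $\omega$ with $\operatorname{Re}Z_j(\omega h)\ge\cos(\pi/Q)|Z_j(h)|$. Sort the indices by $\omega$ and by the application that covers them. Cutting these classes into pieces of size at most $k$ gives at most $M/k+2Q$ pieces. Hence

$$\cos(\pi/Q)\sum_{j\in T}|Z_j(h)|\le(1+2/Q)Mu'.$$

The sum is a seminorm in $h$, so passing from the nets to $\Sigma_2$ costs a factor $(1-1/Q)^{-1}$. For large $Q$ the resulting bound is at most $Mu$. ∎

**Proof of Lemma 4.3.** We split $h$ along the level sets of approximations obtained by Maurey's empirical method. This technique is due to Bourgain [1] and Haviv and Regev [7]. Put

$$\alpha=q^{-2},\qquad S=\lceil3\log_2D\rceil,\qquad t_s=2^{-s}\sqrt n,\qquad k=\lfloor K/q^{18}\rfloor.$$

Let $\nu$ be the sum of $\mu$ and the empirical probability measure of the sample.

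*Step 1: approximation.* Each $h\in\Sigma_n$ lies in the convex hull of the $4D$ functions $\pm\sqrt{2n}\,e_j$ and $\pm i\sqrt{2n}\,e_j$. Average $\lceil80\cdot4^sq^5\rceil$ independent draws from such a representation. By Hoeffding's inequality, the error at a given point exceeds $\alpha t_s$ with probability at most $4D^{-10}$. By Fubini's theorem there are averages $h_1,\dots,h_S$ and a set $\Omega$ with

$$|h-h_s|\le\alpha t_s\ \text{ on }\Omega\text{ for all }s,\qquad\nu(\Omega^c)\le8SD^{-10}.$$

Their choice depends on the sample. However, $(h_1,\dots,h_s)$ belongs to a non-random set of size $\exp(\mathcal O(4^sq^6))$.

*Step 2: decomposition.* Let $B_s=\bigcup_{i\le s}\{|h_i|\ge t_i\}$ and $B_0=\emptyset$. Define

$$f_s=h_s1_{B_s\setminus B_{s-1}}1_{\{|h_s|\le3t_s\}}\qquad(s\le S),$$

$$g_s=(h_{s+1}-h_s)1_{B_s}1_{\{|h_{s+1}-h_s|\le2\alpha t_s\}}\qquad(s<S),$$

and let $f=\sum f_s$. On $\Omega\cap(B_s\setminus B_{s-1})$ we have $(1-\alpha)t_s\le|h|\le2(1+\alpha)t_s$. So the last indicator in each definition has no effect on $\Omega$, and there $f+\sum g_s=h_S1_{B_S}$.

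The remainder $h-f-\sum g_s$ is thus bounded by $2t_S$ on $\Omega$ and by $3\sqrt n$ elsewhere. Integrating against $\nu$ gives

$$\Big|Z_j(h)-Z_j(f)-\sum_sZ_j(g_s)\Big|\le D^{-2}=o(u)\qquad\text{for all }j. \tag{5.4}$$

On $\Omega$ we also have $|g_s|\le3\alpha|h|$ and $|f-h|\le2\alpha|h|+2t_S$. Hence, uniformly in $h$,

$$\|g_s\|_{L^2(\mu)}\le4\alpha,\qquad\|f-h\|_{L^2(\mu)}=o(1). \tag{5.5}$$

*Step 3: counting large values.* Note that $N\ge u^{-2}\gtrsim Kq^{30}$, $k\gtrsim nq^{12}$, $u\sqrt n\to0$, and $\log(1+D/k)=(1+o(1))\log(D/K)$. Fix $\gamma\in(0,1)$ with $(1-\gamma)^2(1+\eta)>1+\gamma$.

Apply Lemma 5.1 to all possible tuples $(f_1,\dots,f_S)$, with $J=\Gamma$, $\kappa_s=3t_s$, $v=(1+\gamma)\beta/2$ and level $(1-\gamma)u$. The sum in (5.2) is $\mathcal O(q^4\sqrt n)=o(\sqrt k)$, so the hypotheses hold. By (4.3) and (5.5), at most $2\tau n/\gamma$ indices have $v_j(f)>v$. Fewer than $k$ of the others have $\operatorname{Re}Z_j(f)\ge(1-\gamma)u$.

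For each $s<S$, apply the lemma also to the family of all possible $g_s$, viewed as tuples of length one. Use the bound $2\alpha t_s$, the variance $v=16\alpha^2$ and the level $8\alpha u$. Now $b=2Nu^2$, and the sum in (5.2) is $\mathcal O(\alpha q^3\sqrt n)$. So the hypotheses hold uniformly in $s$. By (5.5), fewer than $k$ indices have $\operatorname{Re}Z_j(g_s)\ge8\alpha u$.

The total failure probability is at most $S(3N^{-1/2}+D^{-1})=o(1)$. Since $S\alpha\to0$, (5.4) shows that w.h.p. every $h\in\Sigma_n$ satisfies $\operatorname{Re}Z_j(h)\le(1-\gamma/2)u$ for all but

$$Sk+2\tau n/\gamma=\mathcal O(K/q^{17})$$

indices. Apply this to $\omega h$ for the $Q$-th roots of unity $\omega$, where $Q$ is fixed with $\cos(\pi/Q)\ge1-\gamma/2$. It follows that $\mathcal E=\{j:|Z_j(h)|>u\}$ satisfies $|\mathcal E|+n\le K/q^{16}$.

Finally, (4.2) and $Nu^2\ge1$ give

$$\Big(\sum_{j\in\mathcal E}|Z_j(h)|^2\Big)^{1/2}\le\delta_{\lfloor K/q^{16}\rfloor}\le q^{-6}u\sqrt K.$$

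The indices in $I\setminus\mathcal E$ contribute at most $u\sqrt{|I|}$, and the lemma follows. ∎
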